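# First-Order Regret in Linear MDPs with Non-Increasing Rewards: A Tight $d^{3/2}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most general first-order guarantee of Wagenmaker et al. (2022a) for linear MDPs allows a known reward to decrease adaptively between episodes. Its leading term is $\sqrt{d(d^2+d_{\mathscr R})H^3W}$, where $W$ is the total optimal value and $d_{\mathscr R}$ is the covering dimension of the reward class. We determine how far this can be improved, up to a factor of $H$ and logarithms. If episodes may start from $m$ different states, every algorithm incurs regret $\Omega(d\sqrt{\min\{m,d\}HW})$. The improvement from $d^{3/2}$ to $d$, now known for fixed rewards and arbitrary initial states, is therefore impossible for non-increasing rewards. We give a matching, computationally efficient algorithm with regret $\widetilde O(\sqrt{d^3H^3W})$ and no assumption on the reward class. For few initial states and finite $d_{\mathscr R}$, we match the leading term of the lower bound as well.

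## 1 Introduction

When reward is scarce, a learner has little to lose, and its regret should reflect this. First-order bounds replace the number of episodes $K$ with $W$, the expected total reward of optimal play. Wagenmaker et al. (2022a) proved the first such bound for linear MDPs of dimension $d$ and horizon $H$, with an algorithm called FORCE.

**Rewards That Decay.** Their regret bounds follow from a more general statement, their Theorem 8, in which a known reward may decrease in response to the data. Exploration bonuses behave this way, and such rewards drive reward-free exploration (Wagenmaker et al., 2022b). For a reward class of covering dimension $d_{\mathscr R}$, the leading term is
$$\widetilde O\Big(\sqrt{d\,(d^2+d_{\mathscr R})\,H^3\,W}\Big).\tag{1.1}$$

The factor $d^2+d_{\mathscr R}$ is the metric entropy of the optimistic value functions. For a fixed reward, the $d^2$ has since been shown to be avoidable: regret $\widetilde O(dH\sqrt W+d^5H^4)$ is achievable with arbitrary initial states (Zhao et al., 2026). One might therefore expect that the $d^2$ in (1.1) is removable and that $d_{\mathscr R}$ is the real cost of changing rewards. With arbitrary initial states, the reverse is true.

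**Contributions and Techniques.** Our main result is the following.

**Theorem 1 (Informal).** *Suppose rewards are non-increasing and there are $m$ initial states. For a rich enough reward class and large enough $W$, the minimax regret lies between $\Omega(d\sqrt{\min\{m,d\}HW})$ and $\widetilde O(d\sqrt{\min\{m,d\}H^3W})$. For every $m$ and $W$, regret $\widetilde O(\sqrt{d^3H^3W})$ is achievable with no assumption on the reward class.*

Wagenmaker et al. fix one initial state, and there the optimal dimension factor is $d$. In the protocol of Jin et al. (2020), where initial states are arbitrary, it is $d^{3/2}$.

The lower bound makes the learner solve $m$ linear bandits in succession, all carried by the same $\Theta(d)$ feature coordinates. Because the coordinates are shared, early episodes contain information about later bandits. The environment lowers the reward in a way that makes this information useless.

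The upper bound rests on a regression result.

**Proposition 2 (Informal).** *Let $f_1\ge f_2\ge\cdots$ be adaptively chosen $[0,1]$-valued functions of the next state. One can maintain upper confidence bounds on their conditional means with cumulative error $\widetilde O(\sqrt{d^3Y}+d^3)$, where $Y$ is the sum of those means.*

No function class appears in this statement. We write the current target as an old target minus a few increments, and estimate each increment only from samples collected after it was fixed. Recent increments have few samples, but they also have small variance.

## 2 Related Work

**First-Order Regret in Linear MDPs.** He et al. (2023) and Agarwal et al. (2023) obtained the optimal worst-case leading term, matching the lower bound of Zhou et al. (2021). Li and Sun (2023) and Zhao et al. (2026) gave variance-dependent refinements. These analyses use a fixed optimal value function as a reference, which is unavailable when rewards change.

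**Changing Rewards.** For rewards revealed before each episode without monotonicity, Amani et al. (2022) give bounds that grow with the reward dimension. Wu et al. (2021) show that such growth is necessary even in tabular MDPs. For bandits whose means decrease with time, the minimax regret is of order $K^{2/3}$ (Seznec et al., 2020). Our learner does better because it can evaluate old rewards on new samples. We know of no earlier improvement of (1.1), and no earlier lower bound specific to its assumptions.

**Borrowed Techniques.** Tracking a monotone quantity through freshly estimated increments is the idea behind the difference estimators of Woodruff and Zhou (2021). It is related to variance reduction in RL (Sidford et al., 2018; Zhang et al., 2020). Our regression weights follow FORCE, and Zhou and Gu (2022) observed that an uncertainty term in the weights controls the range term in Bernstein's inequality. Lemma 5.2 uses online Lewis weights (Woodruff and Yasuda, 2023).

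The lower bound ends with the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24), applied once per step as in Zhou et al. (2021). Choosing queries that invalidate past samples is in the spirit of Hardt and Ullman (2014).

## 3 Preliminaries

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides polylogarithmic factors.

### 3.1 Linear MDPs

The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large.

**Definition 3.1.** An MDP is *linear* if $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for known $\phi(s,a)\in\mathbb R^d$ and unknown $\mu_h$, where $\|\phi(s,a)\|_2\le1$ and $\big\|\sum_s|\mu_h(s)|\big\|_2\le\sqrt d$.

Let $\Phi$ be the set of features. Write $\mu_h(f)=\sum_sf(s)\mu_h(s)$ and $P_hf(\phi)=\langle\phi,\mu_h(f)\rangle$. Then $\|\mu_h(f)\|_2\le\sqrt d$ whenever $|f|\le1$. Since $P_h1=1$ on $\Phi$, no nonempty sum of features is zero.

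### 3.2 Time-Varying Rewards

Before episode $k$, the environment reveals an initial state $s_{1,k}$ and rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. These may depend on the MDP and on the past. The learner then plays a policy $\pi_k$, visiting states $s_{h,k}$ with features $\phi_{h,k}$. Let $V_h^{k,\pi}$ and $V_h^{k,\star}$ be the value functions under $r^k$, and set
$$W_K=\sum_{k=1}^KV_1^{k,\star}(s_{1,k}),\qquad \mathcal R_K=W_K-\sum_{k=1}^KV_1^{k,\pi_k}(s_{1,k}).$$

We separate the two conditions behind (1.1).

**Assumption 1 (Monotonicity).** $r_h^k\le r_h^{k-1}$ pointwise.

**Assumption 2 (Covering).** Every $r_h^k$ lies in a known class $\mathscr R$ whose sup-norm log-covering number at scale $\varepsilon$ is at most $d_{\mathscr R}\log(1+2R_{\mathscr R}/\varepsilon)$.

## 4 Minimax Regret with Non-Increasing Rewards

### 4.1 The Lower Bound

**Theorem 3 (Lower Bound).** *Let $d\ge4$, $H\ge2$, $1\le m\le d/4$, and $m^3d^2H\le W\le K/2$. For every algorithm there are a linear MDP with $O(d^9)$ states and an environment with $m$ initial states such that Assumptions 1 and 2 hold with $d_{\mathscr R}=O(d^8)$ and $R_{\mathscr R}=1$, we always have $W_K\le W$, and*
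$$\mathbb E[\mathcal R_K]\ge2^{-11}\,d\sqrt{mHW}.$$

Taking $m=\lfloor d/4\rfloor$ gives $\Omega(\sqrt{d^3HW})$. For constant $H$ and large $W$, this exceeds the fixed-reward rate by $\sqrt d$, up to logarithms. The reward changes at most $m$ times.

### 4.2 A Matching Algorithm

A *plan* for episode $k$ consists of functions $U_h^k:\Phi\to[0,1-h/H]$. It defines values, scaled by $1/H$, through
$$F_{H+1}^k=0,\qquad F_h^k(s)=\max_a\big\{r_h^k(s,a)/H+U_h^k(\phi(s,a))\big\}.\tag{4.1}$$
The policy $\pi_k$ plays a maximizing action. The plan is *valid* if $U_h^k\ge P_hF_{h+1}^k$ on $\Phi$ for all $h$.

**Algorithm Description.** FIRE (Fresh Increment REgression) keeps one copy of the estimator (5.1) for each step. In episode $k$ it does the following.

1. For $h=H,\dots,1$, give copy $h$ the target $f_k=F_{h+1}^k$, receive $U_k$, and set $U_h^k=\min\{U_k,1-h/H\}$.
2. Play $\pi_k$, and give copy $h$ the sample $(\phi_{h,k},s_{h+1,k})$.

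**Theorem 4 (Regret without Covering).** *Under Assumption 1 alone and for arbitrary initial states, with probability at least $1-\delta$, FIRE satisfies*
$$\mathcal R_K\lesssim\sqrt{d^3H^3W_K\log^5(2HK/\delta)}.$$
*It uses $\mathrm{poly}(d,H,K,|\mathcal A|)$ arithmetic operations and reward evaluations.*

**Comparison to Wagenmaker et al. (2022a).** Theorem 4 removes Assumption 2, the dependence on $d_{\mathscr R}$, and the extra $\sqrt d$ paid by the efficient version of FORCE. The cost is one further logarithmic factor.

### 4.3 Few Initial States

**Theorem 5.** *Under Assumptions 1 and 2, with at most $m$ initial states, there is an algorithm that with probability at least $1-\delta$ satisfies*
$$\mathcal R_K\le\widetilde O\Big(d\sqrt{mH^3W_K}+m\,d\,(d^2+d_{\mathscr R})^3H^4\Big).$$

Thus the dependence on $m$ in Theorem 3 is tight. The case $m=1$ is exactly the setting of (1.1), whose leading term improves to $d\sqrt{H^3W}$.

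## 5 Regression with Monotone Targets

**Definition 5.1.** Fix $\Phi$ and $\mu$ as in Definition 3.1, and a filtration $(\mathcal G_k)$. In round $k\le K$, the feature $\phi_k\in\Phi$ and the target $f_k:\mathcal S\to[0,1]$ are $\mathcal G_k$-measurable, and $f_k\le f_{k-1}$. The sample $y_k$ is $\mathcal G_{k+1}$-measurable, with law $\langle\phi_k,\mu\rangle$ given $\mathcal G_k$.

In this setting we write $Pf(\phi)=\langle\phi,\mu(f)\rangle$ and $\mathsf E_kf=Pf(\phi_k)$. For a confidence parameter $\iota\ge1$, let
$$\Gamma=2d\log_2(1+K),\quad \beta=d\log\big(3(1+K)^2\big)+\iota+3,\quad \rho=5\sqrt\beta,\quad D=4\rho^2\Gamma.$$

### 5.1 A Single Target

Let $g:\mathcal S\to[0,1]$ be $\mathcal G_b$-measurable. The *fresh regression* $[g,b]$ uses only rounds from $b$ onward:
$$\Lambda_k=I+\sum_{t=b}^{k-1}\frac{\phi_t\phi_t^\top}{w_t},\qquad \hat\theta_k=\Lambda_k^{-1}\sum_{t=b}^{k-1}\frac{\phi_tg(y_t)}{w_t},\qquad w_t=\langle\phi_t,\hat\theta_t\rangle_++\rho\|\phi_t\|_{\Lambda_t^{-1}}.$$
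Let $\mathrm{up}_k[g,b](\phi)$ and $\mathrm{lo}_k[g,b](\phi)$ be $\langle\phi,\hat\theta_k\rangle\pm\rho\|\phi\|_{\Lambda_k^{-1}}$, clipped to $[0,1]$.

**Lemma 5.1.** *With probability at least $1-e^{-\iota}$, we have $\mathrm{lo}_k\le Pg\le\mathrm{up}_k$ on $\Phi$ for all $k\ge b$, and for all $b'\ge b$,*
$$\sum_{k=b}^{b'}(\mathrm{up}_k-\mathrm{lo}_k)(\phi_k)\le\sqrt{D\sum_{k=b}^{b'}\mathsf E_kg}+D.$$

### 5.2 How Often a Target Can Go Stale

The *staleness* of an interval $I$ with left endpoint $a$ is $S(I)=\sum_{k\in I}\mathsf E_k(f_a-f_k)$. Let $Y=\sum_{k=1}^K\mathsf E_kf_k$.

**Lemma 5.2.** *Any disjoint intervals $I_1,\dots,I_n$ satisfy*
$$\Big(\sum_i\sqrt{S(I_i)}\Big)^2\le\Gamma\Big(d+Y+\sum_iS(I_i)\Big).$$

Roughly, at most $\sqrt{dY/\sigma}$ disjoint intervals have staleness $\sigma$. By Lemma 5.1, estimating an increment on one of them costs about $d\sqrt\sigma$. The product is $d^{3/2}\sqrt Y$ at every scale $\sigma$.

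### 5.3 The Chained Estimator

Run the fresh regressions $[f_b,b]$ and $[f_a-f_b,b]$ for all $a<b$. Set $U_0=1$ and, pointwise on $\Phi$,
$$U_k=\Big(\min\Big\{U_{k-1},\ \min_{b_0<\dots<b_J\le k}\Big(\mathrm{up}_k[f_{b_0},b_0]-\sum_{j=1}^J\mathrm{lo}_k[f_{b_{j-1}}-f_{b_j},b_j]\Big)\Big\}\Big)_+.\tag{5.1}$$
The inner minimum ranges over chains of every length $J\ge0$. It is a shortest-path problem in an acyclic graph on $O(k)$ nodes.

**Theorem 6.** *Let $B=24^2(2+\log_4(1+K))^2\,\Gamma D$. With probability at least $1-K^2e^{-\iota}$, we have $U_k\ge Pf_k$ on $\Phi$ for all $k$, and*
$$\sum_{k=1}^K\big(U_k(\phi_k)-\mathsf E_kf_k\big)\le\sqrt{BY}+B.$$

Appendix A proves these results, and Appendix B derives Theorems 4 and 5.

## 6 The Hard Instance

We now describe the construction for Theorem 3, which is analyzed in Appendix C. Set
$$n=\lfloor d/4\rfloor,\quad L=10^4n^8,\quad T=\lfloor K/m\rfloor,\quad q=\frac{W}{K(H-1)},\quad \epsilon=\frac1{4\sqrt{qT}}.$$

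**Transitions.** The actions are $\{\pm1\}^n$. The states are *hubs* $x_1,\dots,x_m$, *exits* $(j,l,\sigma)\in[m]\times[L]\times\{\pm1\}$, and an absorbing sink to which all exits lead. For each step $h$ and each $j\in[m]$, draw independent uniform vectors $\nu_{h,j}\in\{\pm1\}^n$ and $\zeta_{h,j}\in\{\pm1\}^L$. A hub returns to itself with probability $1-q$, and
$$P_h\big((j,l,\sigma)\mid x_i,a\big)=\frac q{2L}\Big(\lambda_{ij}+\epsilon\sigma\zeta_{h,j,l}\langle a,\nu_{h,j}\rangle\Big),\qquad \lambda_{ij}=\frac{\mathbb 1\{i=j\}}2+\frac1{2m}.\tag{6.1}$$

**Rewards.** There are $m$ phases of $T$ episodes. Episodes in phase $j$ start at $x_j$. At the beginning of this phase, the environment picks $\omega_{h,j}\in\{\pm1\}^L$ for each $h<H$. Throughout the phase, the reward at step $h+1$ equals $1$ on

- the exits $(j,l,\omega_{h,j,l})$ for $l\in[L]$, and
- all exits $(j',l,\sigma)$ with $j'>j$.

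All other rewards are $0$, including in any episodes left after phase $m$.

**Hiding the Past.** The choice $\omega=\zeta$ would make $\nu_{h,j}$ the best action. However, the learner could then estimate $\nu_{h,j}$ by evaluating the new reward on old samples. To prevent this, the environment flips a few signs. For $z=\pm1$, let
$$\ell_l^z=\prod\big(\lambda_{ij}+\epsilon\sigma z\langle a,\nu_{h,j}\rangle\big),\qquad \bar\zeta_l=\frac{\ell_l^{+}-\ell_l^{-}}{\ell_l^{+}+\ell_l^{-}},$$
where the product is over all earlier step-$h$ transitions $(x_i,a)\to(j,l,\sigma)$ with this $j$ and $l$. Independently for each $l$, set
$$\omega_{h,j,l}=-\zeta_{h,j,l}\ \text{ with probability }\ \frac{(\zeta_{h,j,l}\bar\zeta_l)_+}{1+|\bar\zeta_l|},\qquad \omega_{h,j,l}=\zeta_{h,j,l}\ \text{ otherwise.}\tag{6.2}$$

This makes $\omega_{h,j}$ exactly independent of the past and of $\nu_{h,j}$, while it agrees with $\zeta_{h,j}$ on most coordinates. Each pair $(h,j)$ then behaves like a new linear bandit with regret of order $n\sqrt{qT}$.

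## 7 Conclusion

For non-increasing rewards, the reward class need not enter the regret, but with arbitrary initial states the factor $d^{3/2}$ must. Three questions remain open.

1. Our upper and lower bounds differ by a factor of $H$.
2. Theorem 3 uses $d_{\mathscr R}$ of order $d^8$ and $W\ge m^3d^2H$. We do not determine the rate below these thresholds.
3. With one initial state and without Assumption 2, we only place the dimension factor between $d$ and $d^{3/2}$.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Jin, Zhang (2023). VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- Amani, Yang, Cheng (2022). Provably efficient lifelong reinforcement learning with linear function approximation. arXiv:2206.00270.
- Hardt, Ullman (2014). Preventing false discovery in interactive data analysis is hard. FOCS.
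- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Lattimore, Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, Sun (2023). Variance-aware robust reinforcement learning with linear function approximation under heavy-tailed rewards. arXiv:2303.05606.
- Seznec, Ménard, Lazaric, Valko (2020). A single algorithm for both restless and rested rotting bandits. AISTATS.
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022a). First-order regret in reinforcement learning with linear function approximation: A robust estimation approach. ICML.
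- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022b). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML.
- Woodruff, Yasuda (2023). Online Lewis weight sampling. SODA.
- Woodruff, Zhou (2021). Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS.
- Wu, Braverman, Yang (2021). Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.
- Zhao, Di, He, Zhao, Ji, Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.

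## A Technical Results

### A.1 Potential and Concentration Lemmas

**Lemma A.1.** *Let $x_t\in\mathbb R^d\setminus\{0\}$ satisfy $\sum_t\|x_t\|_2\le K$. Let $\Lambda_1=I$ and $\Lambda_{t+1}=\Lambda_t+x_tx_t^\top/w_t$, where $w_t\ge\|x_t\|_{\Lambda_t^{-1}}$. Then, for all $u$ and $t$,*
$$\|u\|_{\Lambda_t}\le\|u\|_2+\sum_{s<t}|\langle u,x_s\rangle|,\qquad \Lambda_t\preceq(1+K)^2I,\qquad \sum_s\min\big\{1,\|x_s\|_{\Lambda_s^{-1}}^2/w_s\big\}\le\Gamma.$$

*Proof.* By Cauchy–Schwarz, $|\langle u,x_t\rangle|\le w_t\|u\|_{\Lambda_t}$. Hence $\|u\|^2_{\Lambda_{t+1}}\le\|u\|^2_{\Lambda_t}+|\langle u,x_t\rangle|\,\|u\|_{\Lambda_t}$. This gives the first claim, and the second follows. For the third, let $z_s=\|x_s\|^2_{\Lambda_s^{-1}}/w_s$. Then $\min\{1,z_s\}\le\log_2(1+z_s)=\log_2(\det\Lambda_{s+1}/\det\Lambda_s)$, and the sum telescopes. ∎

**Lemma A.2.** *Let $X_t\in[-1,1]$ be martingale differences with conditional variances $\varsigma_t$. Let $Z_t\in[0,1]$ be adapted, with conditional means $z_t$. Each of the following holds for all partial sums simultaneously with probability at least $1-e^{-x}$:*
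$$\sum X_t\le\tfrac34\sum\varsigma_t+x,\qquad \sum Z_t\le2\sum z_t+x,\qquad \sum z_t\le4\sum Z_t+4x.$$

*Proof.* Since $e^y\le1+y+\frac34y^2$ for $|y|\le1$, the process $\exp\sum(X_t-\frac34\varsigma_t)$ is a supermartingale. Ville's inequality gives the first bound. Apply it to $\pm(Z_t-z_t)$, for which $\varsigma_t\le z_t$, to get the others. ∎

### A.2 Proof of Lemma 5.1

**Confidence.** Let $\theta=\mu(g)$ and $\eta_t=g(y_t)-\mathsf E_tg$. The conditional variance of $\eta_t$ is at most $\mathsf E_tg$. For $\|u\|_2\le\rho$, let $c_t(u)$ be $\langle u,\phi_t\rangle/w_t$ clipped to $[-1,1]$. It is $\mathcal G_t$-measurable, and by Lemma A.1 it is $(1+K)/\rho$-Lipschitz in $u$.

Take a net of this ball with radius $\rho/(1+K)^2$ and size at most $(3(1+K)^2)^d$. Apply Lemma A.2 to $c_t(u)\eta_t$ at each net point. Rounding $u$ to the net changes the two sides by at most $3$ in total. So with probability at least $1-e^{-\iota}$, for all $k$ and all $\|u\|_2\le\rho$,
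$$\sum_{t=b}^{k-1}c_t(u)\eta_t\le\tfrac34\sum_{t=b}^{k-1}c_t(u)^2\,\mathsf E_tg+\beta.\tag{A.1}$$

We show by induction that $\|\hat\theta_k-\theta\|_{\Lambda_k}\le\rho$. The claim for $t<k$ gives $w_t\ge\mathsf E_tg$. If $\|u\|_{\Lambda_k}\le\rho$, then $|\langle u,\phi_t\rangle|\le\rho\|\phi_t\|_{\Lambda_t^{-1}}\le w_t$ for $t<k$. No clipping occurs, so the right side of (A.1) is at most $\frac34\rho^2+\beta$. Maximize over such $u$ and use $\Lambda_k(\hat\theta_k-\theta)=\sum_t\phi_t\eta_t/w_t-\theta$ to get
$$\|\hat\theta_k-\theta\|_{\Lambda_k}\le\tfrac34\rho+\beta/\rho+\sqrt d\le\big(\tfrac34+\tfrac1{25}+\tfrac15\big)\rho\le\rho.$$

**Width.** Let $x=\|\phi_k\|_{\Lambda_k^{-1}}$ and $z=x^2/w_k$. Since $w_k\le\mathsf E_kg+2\rho x$, we have $x\le\sqrt{z\,\mathsf E_kg}+2\rho z$. With $\bar z=\min\{1,z\}$, the width in round $k$ is at most
$$\min\{1,2\rho x\}\le2\rho\sqrt{\bar z\,\mathsf E_kg}+4\rho^2\bar z.$$
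Sum over $k$, using Cauchy–Schwarz and Lemma A.1. ∎

### A.3 Proof of Lemma 5.2

Order the intervals $I_i=[a_i,e_i]$ from left to right. Put $x_i=\sum_{k\in I_i}\phi_k$ and $u_i=\mu(f_{a_i}-f_{e_i})$. Monotonicity gives $\langle x_j,u_i\rangle\ge0$ for all $i,j$, and $S(I_i)\le\langle x_i,u_i\rangle$.

Apply Lemma A.1 with $w_i=\|x_i\|_{\Lambda_i^{-1}}$, and let $A_i=\|u_i\|_2+\sum_{j\le i}\langle x_j,u_i\rangle$. Then $\langle x_i,u_i\rangle\le w_i\|u_i\|_{\Lambda_i}\le w_iA_i$, and trivially $\langle x_i,u_i\rangle\le A_i$. Since $\sum_i\min\{1,w_i\}\le\Gamma$, Cauchy–Schwarz gives
$$\Big(\sum_i\sqrt{S(I_i)}\Big)^2\le\Gamma\sum_iA_i.$$

By monotonicity, $\sum_{i\ge j}(f_{a_i}-f_{e_i})\le f_{a_j}\le1$. Hence $\sum_i\|u_i\|_2\le\sum_s\|\mu(s)\|_1\le d$, and
$$\sum_j\sum_{i\ge j}\langle x_j,u_i\rangle\le\sum_j\sum_{k\in I_j}\mathsf E_kf_{a_j}\le Y+\sum_jS(I_j).\qquad∎$$

### A.4 Proof of Theorem 6

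Work on the event of Lemma 5.1 for all the regressions, of which there are at most $K^2$. Each chain in (5.1) has value at least $Pf_{b_J}\ge Pf_k$, so $U_k\ge Pf_k$ by induction. To bound the error, we may choose the chains in hindsight.

**Nested partitions.** Let $Y'=Y+\Gamma D$ and $\sigma_j=4^{-j}Y'/\Gamma$. Let $J$ be the largest index with $\sigma_J\ge D$. Then $\sigma_J<4D$ and $0\le J\le\log_4(1+K)$.

Level $-1$ consists of the single interval $[1,K]$. To form level $j$, scan each level-$(j-1)$ interval from the left, and close the current piece as soon as its staleness reaches $\sigma_j$. At most one unfinished piece remains per parent. Every piece has staleness at most $\sigma_j+1\le2\sigma_j$.

If $n$ pieces reach $\sigma_j$, Lemma 5.2 gives $n^2\sigma_j\le\Gamma(Y'+2n\sigma_j)$, so $n\le2\Gamma+2^j\Gamma$. The number $N_j$ of level-$j$ pieces therefore satisfies $N_j\le N_{j-1}+3\cdot2^j\Gamma$. It follows that
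$$N_j\le6\cdot2^j\Gamma,\qquad N_j\sqrt{\sigma_j}\le6\sqrt{\Gamma Y'}.$$

**Summing the errors.** In round $k$, let $b_j$ be the left endpoint of the level-$j$ piece containing $k$. Use the chain $b_0,\dots,b_J$, with repetitions dropped. The error is at most the sum of the widths of its regressions, plus $\mathsf E_k(f_{b_J}-f_k)$. We sum each contribution over $k$.

- *Level $0$.* We have $\sum_k\mathsf E_kf_{b_0}\le Y+2N_0\sigma_0\le13Y'$. The widths total at most $\sqrt{13DN_0Y'}+DN_0\le15\sqrt{\Gamma DY'}$.
- *Level $j\ge1$.* On each piece, $\sum_k\mathsf E_k(f_{b_{j-1}}-f_{b_j})$ is at most the staleness of the parent, which is at most $8\sigma_j$. The widths total at most $4N_j\sqrt{D\sigma_j}\le24\sqrt{\Gamma DY'}$.
- *Remainder.* This totals at most $2N_J\sigma_J\le24\sqrt{\Gamma DY'}$.

The sum is at most $24(J+2)\sqrt{\Gamma DY'}\le\sqrt{BY}+B$. ∎

## B Regret Analysis

Let $\mathbb E^k$ denote expectation over the trajectory of episode $k$, given everything before it. Define
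$$\Delta_k=\big(F_1^k-V_1^{k,\pi_k}/H\big)(s_{1,k}),\qquad \xi_{h,k}=\big(U_h^k-P_hF_{h+1}^k\big)(\phi_{h,k}).$$

**Lemma B.1.** *We have $\Delta_k=\mathbb E^k\sum_h\xi_{h,k}$. If the plan of an episode $t\le k$ is valid, then for every $h$:*

*(i) $F_h^t\ge V_h^{k,\star}/H$;*

*(ii) $\mathbb E^kF_h^t(s_{h,k})\le F_1^t(s_{1,k})$;*

*(iii) $\mathbb E^k\big(F_h^t-V_h^{k,\pi_k}/H\big)(s_{h,k})\le\big(F_1^t-V_1^{k,\pi_k}/H\big)(s_{1,k})$.*

*Proof.* The identity follows by telescoping (4.1) along $\pi_k$. Validity and Assumption 1 give $F_h^t(s)\ge r_h^k(s,a)/H+P_hF_{h+1}^t(\phi(s,a))$ for every $a$. Backward induction gives (i). Telescoping along $\pi_k$ gives (iii), and dropping the rewards gives (ii). ∎

### B.1 Proof of Theorem 4

Take $\iota=\log(4HK^2/\delta)$. Both $U_h^k$ and $r_h^k$ are non-increasing in $k$, so the targets $F_{h+1}^k$ are too. Theorem 6 therefore applies at every step. On its event all plans are valid, because $F_{h+1}^k\le1-h/H$.

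Let $\Delta=\sum_k\Delta_k$ and $Y_h=\sum_kP_hF_{h+1}^k(\phi_{h,k})$. For each $h$, apply Lemma A.2 to $(\xi_{h,k})_+$ and to the summands of $Y_h$. Together with Lemma B.1, this shows that with total probability at least $1-\delta$,
$$\Delta\le4\sum_h\big(\sqrt{BY_h}+B+\iota\big),\qquad Y_h\le2\sum_kF_1^k(s_{1,k})+\iota\le2(W_K/H+\Delta)+\iota.$$
Solving gives $\Delta\lesssim\sqrt{BHW_K}+BH^2$. By (i),
$$\mathcal R_K\le H\Delta\lesssim\sqrt{BH^3W_K}+BH^3.$$
If the second term dominates, use $\mathcal R_K\le W_K\le\sqrt{BH^3W_K}$ instead. Finally, $B\lesssim d^3\log^5(2HK/\delta)$.

For the running time, store all regression vectors and matrices. Evaluating $F_h^k$ at one state then takes at most $|\mathcal A|K$ shortest-path computations, and the algorithm needs polynomially many such evaluations. ∎

### B.2 Proof of Theorem 5

It suffices to treat one initial state $s_1$. For general $m$, run a separate copy for each initial state and apply Cauchy–Schwarz.

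With one initial state, increments are controlled by the decrease of the single number $F_1^k(s_1)$. This replaces Lemma 5.2 at coarse time scales and saves a factor of $\sqrt d$. At fine scales we use covering.

For suitable universal constants $C_0,C_1,C_2$, set
$$\iota=C_0\log\frac{2dHK(1+d_{\mathscr R})(1+R_{\mathscr R})}\delta,\qquad p=C_1(d^2+d_{\mathscr R})\iota^2,$$
$$J=\lceil\log_2p\rceil,\qquad \varepsilon=\frac1{4p},\qquad M=\Big(\frac{2C_2H\sqrt p}\varepsilon\Big)^2.$$
There are $\mathrm{poly}(H,K,J)$ concentration events below, each failing with probability at most $e^{-\iota}$. We work on their intersection.

**Stages.** Each stage has a planned length $n$ and a *cap*. The cap is an earlier plan $\bar U$, with values $\bar F$ and $v=\bar F_1(s_1)$. Initially $n=2^J$, and the cap is $\bar U_h=1-h/H$ for the reward $r^0\equiv1$.

If $v>1/K$ and an episode has $F_1^k(s_1)<v/2$, the stage ends after that episode. Its plan becomes the cap, and $n$ is reset to $2^J$. Otherwise the stage ends after $n$ episodes and $n$ doubles. Each stage uses only its own data.

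**The plan within a stage.** Number the episodes of the stage from $1$, and fix a step $h$. Use the notation of Section 5 with $f_k=F_{h+1}^k$, which need no longer be monotone. Put
$$\bar f=\bar F_{h+1},\qquad G_k=\min_{t\le k}f_t,\qquad Z=2nv+p^2.$$

For $0\le j\le J$, split $[1,n]$ into $2^j$ equal blocks, and let $t_j=t_j(k)$ be the start of the block containing $k$. Define the *anchor* $b=b(k)$ to be $k$ if $k=t_J(k)$ or if
$$\sum_{t<k}(f_k-f_{b(k-1)})^2(y_t)>Z/p.\tag{B.1}$$
Otherwise set $b(k)=b(k-1)$. With $t_{J+1}=b$,
$$f_k=G_{t_0}-\sum_{j=1}^{J+1}(G_{t_{j-1}}-G_{t_j})+(f_b-G_b)+(f_k-f_b).\tag{B.2}$$

Let $\Sigma_k=I+\sum_{t<k}\phi_t\phi_t^\top$. Let $\Omega_k$ be the matrices of Lemma A.1 for the vectors $\phi_t$ and weights $w_t=\|\phi_t\|_{\Omega_t^{-1}}$. Define
$$\begin{aligned}
U_k^{\rm ls}(\phi)&=\Big\langle\phi,\Sigma_k^{-1}\sum_{t<k}\phi_tf_k(y_t)\Big\rangle+C_2\sqrt p\,\|\phi\|_{\Sigma_k^{-1}},\\
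U_k^{\rm pool}(\phi)&=\Big\langle\phi,\Omega_k^{-1}\sum_{t<k}\frac{\phi_t\,(f_k-f_b)(y_t)}{w_t}\Big\rangle+C_2\sqrt Z\,\|\phi\|_{\Omega_k^{-1}},\\
U_k^{\rm ch}&=\mathrm{up}_k[G_{t_0},t_0]-\sum_{j=1}^{J+1}\mathrm{lo}_k[G_{t_{j-1}}-G_{t_j},t_j]+\varepsilon\,\mathrm{up}_k\Big[\min\Big\{1,\frac{f_b-G_b}\varepsilon\Big\},b\Big]+U_k^{\rm pool}.
\end{aligned}$$
The plan is
$$U_h^k(\phi)=\min\Big\{\bar U_h(\phi),\ \big(\min\{U_k^{\rm ls}(\phi),U_k^{\rm ch}(\phi)\}\big)_++M\|\phi\|^2_{\Sigma_k^{-1}}\Big\}.\tag{B.3}$$
In particular $f_k\le\bar f$. By induction over stages, we may assume that the cap is valid.

**Step 1: Uniform concentration.** Given the cap, (4.1) and (B.3) determine $f_k$ from one member of $\mathscr R$ and $O(J)$ vectors and matrices. Write each weighted norm as $\|A\phi\|_2$. Then these parameters have norms polynomial in $K,H,p$, and the formula is Lipschitz in them with a polynomial constant. So $f_k$ lies in a class $\mathscr F$, fixed at the start of the stage, that has a $1/K$-net of log-size at most $p$ when $C_1$ is large enough.

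For a fixed $f:\mathcal S\to[0,1]$, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-x}$, for all $k$,
$$\Big\|\sum_{t<k}\phi_t\big(f(y_t)-\mathsf E_tf\big)\Big\|^2_{\Sigma_k^{-1}}\le\log\det\Sigma_k+2x.$$
A union bound over the net, with $\|\mu(f)\|_2\le\sqrt d$, gives
$$0\le(U_k^{\rm ls}-Pf_k)(\phi)\le2C_2\sqrt p\,\|\phi\|_{\Sigma_k^{-1}}.\tag{B.4}$$

Next, let $\tau=p/\sqrt Z\le1$. For $\|u\|_2\le1$, let $c_t(u)$ be $\langle u,\phi_t\rangle/w_t$ clipped to $[-1,1]$, which is $(1+K)$-Lipschitz in $u$. Apply Lemma A.2 to $\frac\tau2c_t(u)(g(y_t)-\mathsf E_tg)$ and to $g(y_t)^2$, over nets of $u$ and of $g\in\mathscr F-\mathscr F$. Uniformly in $u$, $g$ and $k$,
$$\sum_{t<k}c_t(u)\big(g(y_t)-\mathsf E_tg\big)\lesssim\tau\Big(\sum_{t<k}g(y_t)^2+p\Big)+\frac p\tau.$$
For $g=f_k-f_b$, the anchor rule makes the right side $O(\sqrt Z)$. No clipping occurs when $\|u\|_{\Omega_k}\le1$. Maximizing over such $u$, as in Section A.2, gives
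$$0\le\big(U_k^{\rm pool}-P(f_k-f_b)\big)(\phi)\le2C_2\sqrt Z\,\|\phi\|_{\Omega_k^{-1}}.\tag{B.5}$$

**Step 2: Validity and near-monotonicity.** We prove by backward induction on $h$ that $F_{h+1}^k\le F_{h+1}^t+(H-h)\varepsilon/H$ for all $t\le k$. This is trivial for $h=H$. If it holds at $h$, then
$$0\le f_k-G_k\le\min\{\varepsilon,\bar f\}.\tag{B.6}$$
The truncation in $U_k^{\rm ch}$ is thus inactive. By (B.2), (B.5) and Lemma 5.1, $U_k^{\rm ch}\ge Pf_k$.

Let $A_k(\phi)=\min\{\bar U_h(\phi),\,Pf_k(\phi)+M\|\phi\|^2_{\Sigma_k^{-1}}\}$. Then
$$Pf_k\le A_k\le U_h^k\le A_k+\varepsilon/H.$$
For the last inequality, if $M\|\phi\|^2_{\Sigma_k^{-1}}\ge1$, then $U_h^k(\phi)=A_k(\phi)=\bar U_h(\phi)$. Otherwise (B.4) bounds the difference by $2C_2\sqrt{p/M}=\varepsilon/H$.

This proves validity at step $h$. Since $\Sigma_k\succeq\Sigma_t$, it also gives $U_h^k\le U_h^t+(H-h+1)\varepsilon/H$. Assumption 1 completes the induction.

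**Step 3: Counting anchors.** By Lemmas A.2 and B.1(ii), the stage totals $\sum_t\bar f(y_t)$ and $\sum_t\mathsf E_t\bar f$ are at most $Z$. By (B.6), for $a\le k$,
$$(f_k-f_a)^2\le2(G_a-G_k)+2\varepsilon\bar f.$$
So whenever (B.1) holds, $\sum_t(G_{b(k-1)}-G_k)(y_t)>Z/(4p)$, with the sum taken over the whole stage. These decreases add up to at most $Z$. Hence there are at most $2^J+4p\le\min\{6p,\,5\cdot2^J\}$ anchors.

**Step 4: The increments.** Let $\gamma_k=\min_{t\le k}F_1^t(s_1)\in[0,v]$, and fix $1\le j\le J+1$. By Lemma B.1(i), $G_{t_j}\ge V_{h+1}^{k,\pi_k}/H$. Apply (iii) to the plan attaining $\gamma_{t_{j-1}}$ to get
$$\mathbb E^k(G_{t_{j-1}}-G_{t_j})(y_k)\le\gamma_{t_{j-1}}-V_1^{k,\pi_k}(s_1)/H\le\gamma_{t_{j-1}}-\gamma_k+\Delta_k.$$
The sequence $\gamma_k$ is non-increasing, and level-$(j-1)$ blocks have length $2n/2^j$. Writing $\Delta$ for the stage total of $\Delta_k$, Lemma A.2 gives
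$$\sum_k\mathsf E_k(G_{t_{j-1}}-G_{t_j})\le4nv/2^j+2\Delta+\iota.$$
Level $j$ uses at most $3\cdot2^j\lesssim p$ regressions. By Lemma 5.1 and Cauchy–Schwarz, their widths total $\widetilde O(\sqrt{Dnv}+\sqrt{Dp\Delta}+Dp)$.

**Step 5: Finishing the proof.** Since $\xi_{h,k}\le1$, each contribution to it may be capped at $1$. The remaining contributions to $\sum_k\xi_{h,k}$ are bounded as follows.

- The term $G_{t_0}$ contributes at most $\sqrt{DZ}+D$.
- The term $f_b-G_b$ contributes at most $\varepsilon(\sqrt{6pDZ/\varepsilon}+6pD)\le2\sqrt{DZ}+2D$, by (B.6) and Step 3.
- The term $f_k-f_b$ contributes at most $2C_2\Gamma\sqrt Z$, by (B.5) and Lemma A.1.
- The quadratic bonus contributes at most $M\Gamma$, by Lemma A.1 with unit weights.

As in Section B.1, $\Delta\le4\sum_{h,k}\xi_{h,k}+4H\iota$. We have $D=\widetilde O(d^2)$ and $M\lesssim H^2p^3$. Solving for $\Delta$ gives
$$\Delta\le\widetilde O\big(dH\sqrt{nv}+dH^3p^3\big).$$

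There are $O(\log^2(2K))$ stages. If a cap is used for $K'$ episodes, its planned lengths sum to at most $2(K'-1)+2^J$. The stopping rule gives $(K'-1)v\le1+2\sum_kF_1^k(s_1)$, summing over those episodes.

Let $\Delta_{\rm tot}$ be the total of $\Delta_k$ over all stages. Then the products $nv$ sum to $\widetilde O(W_K/H+\Delta_{\rm tot}+p)$. Sum the stage bounds with Cauchy–Schwarz and solve once more:
$$\mathcal R_K\le H\Delta_{\rm tot}\le\widetilde O\big(d\sqrt{H^3W_K}+dH^4p^3\big).\qquad∎$$

## C Proof of the Lower Bound

We use the construction of Section 6.

### C.1 The Instance Is Admissible

We have $m\le n$ and $T\ge K/(2m)$. Therefore
$$qT\ge\frac W{2m(H-1)}\ge m^2n^2,\qquad \epsilon n\le\frac1{4m},\qquad qT\epsilon^2=\frac1{16}.$$
The probabilities in (6.1) are thus positive. They sum to $q$, because $\sum_j\lambda_{ij}=1$.

Set $\phi(x_i,a)=(e_i,a/\sqrt n,0)/\sqrt2$, and give every other state the feature $(0,0,1)$. Pad these vectors from dimension $m+n+1$ to dimension $d$. The transitions are linear in these features. The coordinates of $\mu_h$ have total variation

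- $\sqrt2$, for each of the $m$ hub coordinates;
- $\sqrt{2n}\,mq\epsilon$, for each of the $n$ action coordinates;
- $1$, for the sink coordinate.

Their squares sum to at most $2m+\frac18+1\le d$, so Definition 3.1 holds.

The set of rewarded exits only shrinks, which gives Assumption 1. The rewards lie in a fixed class of at most $m2^L+1$ functions, which gives Assumption 2. An episode earns at most $1$, and only if it exits within its first $H-1$ transitions. Hence $W_K\le Kq(H-1)=W$.

### C.2 Reduction to Estimating Signs

For $h<H$, let $\kappa_{h,j}=\frac1L\sum_l\omega_{h,j,l}\zeta_{h,j,l}$. In phase $j$, the learner is at $x_j$ at step $h$ with probability $(1-q)^{h-1}\ge\frac12$, whatever its policy. There, action $a$ yields expected next reward $\frac{q\epsilon}2\kappa_{h,j}\langle a,\nu_{h,j}\rangle$, plus a term independent of $a$.

Let $X_{h,j}\in[0,1]$ be the fraction of coordinates on which $a\sim\pi_{k,h}(x_j)$ differs from $\nu_{h,j}$, averaged over $a$ and over the episodes $k$ of phase $j$. Every step contributes nonnegative regret, so
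$$\mathcal R_K\ge\frac{q\epsilon nT}4\sum_{h<H}\sum_{j=1}^mX_{h,j}\,\mathbb 1\{\kappa_{h,j}\ge\tfrac12\}.\tag{C.1}$$

**Lemma C.1.** *For all $h<H$ and $j\in[m]$, we have $\mathbb E\big[X_{h,j}\mathbb 1\{\kappa_{h,j}\ge\frac12\}\big]\ge\frac18$.*

Given the lemma, (C.1) yields
$$\mathbb E\mathcal R_K\ge\frac{nm(H-1)\sqrt{qT}}{128}\ge\frac{n\sqrt{m(H-1)W}}{128\sqrt2}\ge2^{-11}d\sqrt{mHW},$$
using $n\ge d/8$ and $H-1\ge H/2$. By averaging, we can fix all $\nu$, all $\zeta$, and the random numbers used in (6.2) while preserving this bound. The rewards are then deterministic functions of past trajectories. This proves Theorem 3.

### C.3 Proof of Lemma C.1

Fix $(h,j)$, drop these indices, and condition on the vectors $\nu,\zeta$ of all other pairs. The *transcript* lists the rewards, policies and trajectories through phase $j$. Given the earlier entries, only two kinds of entry have a law that depends on $(\nu,\zeta)$: step-$h$ transitions from hubs, and the vector $\omega$. Let $\mathbb P_\nu$ be the law of the transcript given $\nu$, with $\zeta$ averaged out.

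We use one divergence bound throughout. Take two versions of (6.1) whose perturbations on the exits $(j,l,\sigma)$ are $\sigma u_l$ and $\sigma u_l'$, with $|u_l|,|u_l'|\le\frac1{4m}$. From hub $x_i$,
$$\mathrm{KL}\le\chi^2\le\frac qL\sum_l\frac{(u_l-u_l')^2}{\lambda_{ij}-\frac1{4m}}\le\frac{c_i\,q}L\sum_l(u_l-u_l')^2,\qquad c_i=\begin{cases}2&i=j,\\4m&i\ne j.\end{cases}\tag{C.2}$$

**Step 1: The new signs reveal nothing.** Given $\nu$, the likelihood of the transcript before $\omega$ is revealed is proportional to $\prod_l\ell_l^{\zeta_l}$. So the $\zeta_l$ are conditionally independent, with means $\bar\zeta_l$. The likelier sign has probability $(1+|\bar\zeta_l|)/2$, and (6.2) moves mass $|\bar\zeta_l|/2$ to the other sign. Hence $\omega$ is uniform given $\nu$ and the past, and
$$\Pr(\omega_l\ne\zeta_l\mid\nu)=\tfrac12\,\mathbb E\big[|\bar\zeta_l|\,\big|\,\nu\big].$$

**Step 2: Few signs are flipped.** Let $p_\pm$ be the densities of the transcript before phase $j$, given $\nu$ and $\zeta_l=\pm1$. Then
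$$\mathbb E[\bar\zeta_l^2\mid\nu]=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-).$$
By convexity, we may bound this divergence with the other coordinates of $\zeta$ fixed. There are at most $mT$ earlier episodes. The chain rule and (C.2) give the bound
$$mT\cdot\frac{4mq}L\,(2\epsilon n)^2=\frac{m^2n^2}L\le\alpha^2,\qquad \alpha:=\frac1{100n^2}.$$
Thus $\Pr(\omega_l\ne\zeta_l\mid\nu)\le\alpha/2$. The event $\kappa<\frac12$ requires more than $L/4$ flips, so Markov's inequality gives $\Pr(\kappa<\frac12)\le2\alpha\le\frac1{50}$.

**Step 3: Comparison with a new bandit.** Define a law $\mathbb Q_\nu$ on transcripts by making three changes for the pair $(h,j)$ only:

- before phase $j$, replace $\zeta$ by $0$ in (6.1);
- draw $\omega$ uniformly;
- during phase $j$, replace $\zeta$ by $\omega$ in (6.1).

Under $\mathbb P_\nu$, the conditional law of a step-$h$ transition is (6.1) with $\zeta_l$ replaced by its current posterior mean $\hat\zeta_l$. Before phase $j$, these means form a martingale ending at $\bar\zeta_l$, so $\mathbb E\hat\zeta_l^2\le\alpha^2$. During the phase, Jensen's inequality gives $\mathbb E(\hat\zeta_l-\omega_l)^2\le\mathbb E(\zeta_l-\omega_l)^2\le2\alpha$.

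By Step 1, revealing $\omega$ contributes no divergence. The chain rule and (C.2) give
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb Q_\nu)\le mT\cdot4mq\epsilon^2n^2\alpha^2+T\cdot2q\epsilon^2n^2\cdot2\alpha=\frac{m^2n^2\alpha^2+n^2\alpha}4\le\frac1{200}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\nu,\mathbb Q_\nu)\le\frac1{20}$.

**Step 4: Testing.** Under $\mathbb Q_\nu$, only transitions during phase $j$ depend on $\nu$. If $\nu$ and $\nu'$ differ in one coordinate, (C.2) gives
$$\mathrm{KL}(\mathbb Q_\nu\|\mathbb Q_{\nu'})\le T\cdot2q(2\epsilon)^2=\tfrac12,$$
so their total variation distance is at most $\frac12$. For uniform $\nu$, any guess of that coordinate is therefore wrong with probability at least $\frac14$. Hence $X$ has mean at least $\frac14$ under $\mathbb Q$. Combining this with Steps 2 and 3,
$$\mathbb E\big[X\,\mathbb 1\{\kappa\ge\tfrac12\}\big]\ge\tfrac14-\tfrac1{20}-\tfrac1{50}>\tfrac18.\qquad∎$$
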